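\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\e}{\mathrm e}
\newcommand{\I}{\mathrm i}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\supp}{supp}

\title{Phase retrieval with a minimal number of\\ interference measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A complex-valued signal is not determined by its Fourier intensity. Beinert showed that uniqueness is restored by interfering the signal with modulated copies of itself, using two interference measurements in discrete time and infinitely many in continuous time. We determine exactly how many are needed. In the discrete-time setting, one suffices in every dimension, and we characterize the admissible parameters for every prescribed support set. For signals of length $N$, we need only $4N-4$ samples, and we prove a global Lipschitz estimate whose constant has the optimal order $\e^{\Theta(N)}$. In the continuous-time setting, we show that an arbitrary family of interference measurements determines all signals with compact support in an open convex set if and only if it distinguishes the point sources in this set. This yields the minimal number of measurements for every such set. It is three for the real line, $2d+1$ for $\R^d$, and $d$ for bounded sets in $\R^d$.

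\medskip\noindent
\textbf{Key words:} phase retrieval, self-interference, uniqueness, stability, theorem of supports

\smallskip\noindent
\textbf{AMS Subject classifications:} 42A05, 42A85, 42B10, 94A12, 94A20
\end{abstract}

\section{Introduction}

In diffraction imaging, crystallography, and the measurement of laser pulses, a detector records the modulus of a Fourier transform but not its phase, see the survey \cite{GKR20}. In one dimension, the missing phase cannot be inferred even if the signal has finite or compact support. Apart from rotations (multiplications by unimodular constants), shifts, and the conjugate reflection, further solutions arise by reflecting zeros of the analytically continued Fourier transform, \cite{Hof64,BP15}.

In this paper, we supplement the Fourier intensity $|\wh x|$ by \emph{interference measurements}
\begin{equation}\label{eq:meas}
 \bigl|\F[x+\e^{\I\alpha}\e^{\I\ip{\mu}{\cdot}}x](\omega)\bigr|
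 =\bigl|\wh x(\omega)+\e^{\I\alpha}\,\wh x(\omega-\mu)\bigr|,
\end{equation}
and we ask which and how many parameter pairs $(\alpha,\mu)$ are needed to determine every signal up to rotation. The Fourier intensity itself is always given and is not included in the count.

Cand\`es et al.\ \cite{CESV13} recover a vector with non-vanishing discrete Fourier transform from two measurements of this type, and Alexeev et al.\ \cite{ABFM14} apply a related polarization technique to general frames. Our starting point is the work of Beinert \cite{Bei16}, who proves that two measurements with a suitable common $\mu$ and with $\alpha_1-\alpha_2\notin\pi\Z$ determine every finitely supported signal on $\Z$. For compactly supported signals on $\R$, he uses such a pair for every $\mu$ in a set with an accumulation point. If a bounded interval containing the support is known, finitely many structured modulations are enough, see \cite{PYB14,LLW19}.

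A single measurement \eqref{eq:meas} reveals only the cosine of a phase difference. For $\alpha=\pi$, the remaining freedom has been described by McDonald \cite{McD04}: up to conjugation, the Fourier transforms of two solutions differ by a $\mu$-periodic meromorphic factor. Lai, Littmann, and Weber \cite{LLW19} build on this to recover band-limited functions up to rotation and conjugation. Replacing the finite difference by a derivative, Jaming and Rathmair \cite{JR22} construct three masks of another kind that determine every signal in $L^2(\R)$. They also consider finite differences, to which we return in Remarks~\ref{rem:disc} and~\ref{rem:JR}.

For vectors in $\C^N$, it is known that $4N-4$ generic intensities ensure uniqueness, \cite{CEHV15}, and explicit designs of this size are given in \cite{BH15,FMNW14,Phi14}. Less is known about their conditioning. Bodmann and Hammen \cite{BH17} obtain quantitative error bounds from $6N-3$ samples of the Fourier intensity and of two interference measurements, with constants growing faster than $\e^{N^2}$. Kech \cite{Kec15} proves stability for $5N-6$ intensities without an estimate of the constant.

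All our results are expressed through the function $\cos(\alpha+\ip{\mu}{t})$, which is the information that \eqref{eq:meas} provides about a point source at $t$. Section~\ref{sec:disc} treats discrete-time signals. We show that one interference measurement determines all finitely supported signals in an arbitrary set $\Omega\subset\Z^d$ exactly when this function is injective on $\Omega$ (Theorem~\ref{thm:disc}). For almost all parameters, the second measurement in \cite{Bei16} is therefore superfluous, even if length and position of the support are unknown. For vectors in $\C^N$, we then bound the condition number of $4N-4$ samples from both sides (Theorem~\ref{thm:stab}).

Section~\ref{sec:cont} contains our main result. Any family of measurements \eqref{eq:meas} determines the continuous-time signals with compact support in an open convex set $\Omega\subset\R^d$ exactly when the corresponding cosines separate the points of $\Omega$ (Theorem~\ref{thm:cont}). From this criterion, we compute the minimal number of interference measurements for every such $\Omega$ (Theorem~\ref{thm:count}). On the real line, the infinite family in \cite{Bei16} can be replaced by three explicit measurements, whereas any two leave non-trivial ambiguities.

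\section{Discrete-time phase retrieval}\label{sec:disc}

\subsection{Ambiguities of a single interference measurement}

A \emph{discrete-time signal} is a finitely supported sequence $x\colon\Z^d\to\C$. Its Fourier transform is
\[
 \wh x(\omega):=\F[x](\omega):=\sum_{n\in\Z^d}x[n]\,\e^{-\I\ip{\omega}{n}}\qquad(\omega\in\R^d),
\]
and the conjugate reflection $\tilde x:=\overline{x[-\cdot]}$ has the Fourier transform $\overline{\wh x}$. We say that some interference measurements \emph{determine} a class of signals if any two members of the class with the same Fourier intensity and the same interference measurements differ by a rotation.

We fix $\alpha\in\R$ and $\mu\in\R^d$ and abbreviate
\[
 \theta(t):=\alpha+\ip{\mu}{t}\qquad\text{and}\qquad\chi:=\e^{\I\theta}.
\]
The discrepancy between the data of two signals $x$ and $y$ is described by
\[
 E_0:=|\wh x|^2-|\wh y|^2\qquad\text{and}\qquad
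 E_1:=|\wh x+\wh{\chi x}|^2-|\wh y+\wh{\chi y}|^2 .
\]
We compare these functions with
\[
 P:=\wh x\;\wh{\chi y}-\wh{\chi x}\;\wh y\qquad\text{and}\qquad
 Q:=\overline{\wh x}\;\wh{\chi y}-\overline{\wh{\chi x}}\;\wh y .
\]
The alternative in the following lemma is the one underlying \cite{McD04}. We derive it from an identity that remains useful for inexact data.

\begin{Lemma}\label{lem:prod}
With $E_0^\mu:=E_0(\cdot-\mu)$, we have
\begin{equation}\label{eq:prod}
 PQ=(\wh{\chi y})^2E_0+\wh y^{\,2}E_0^\mu-\wh y\;\wh{\chi y}\,\bigl(E_1-E_0-E_0^\mu\bigr).
\end{equation}
In particular, if $E_0=E_1=0$, then $P$ or $Q$ vanishes identically.
\end{Lemma}

\begin{proof}
Denote the values of $\wh x,\wh{\chi x},\wh y,\wh{\chi y}$ at a fixed frequency by $a,a',b,b'$. Then
\[
 PQ=b'^2|a|^2+b^2|a'|^2-bb'\bigl(|a+a'|^2-|a|^2-|a'|^2\bigr).
\]
The right-hand side becomes zero if $(a,a')$ is replaced by $(b,b')$. Subtracting this zero gives \eqref{eq:prod}. The last assertion holds because $P$ and $Q$ are real analytic.
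\end{proof}

To treat both alternatives at once, we define, for signals $u,v$, a real number $\beta$, and a continuous $2\pi$-periodic function $\varphi$,
\[
 W_\varphi(u,v;\beta):=\wh u\;\F\bigl[\varphi(\alpha+\ip{\mu}{\cdot})\,v\bigr]
 -\F\bigl[\varphi(\beta+\ip{\mu}{\cdot})\,u\bigr]\;\wh v .
\]
For $\varphi=\e^{\I k\cdot}$ with $k\in\Z$, we simply write $W_k$. Thus
\begin{equation}\label{eq:PQW}
 P=W_1(x,y;\alpha)\qquad\text{and}\qquad Q=W_1(\tilde x,y;-\alpha).
\end{equation}
The next lemma allows us to replace the modulation by a cut-off function in the time domain.

\begin{Lemma}\label{lem:cut}
If $W_1(u,v;\beta)=0$, then $W_\varphi(u,v;\beta)=0$ for every continuous $2\pi$-periodic function $\varphi$.
\end{Lemma}

\begin{proof}
We may assume $u\ne0$, so that $\rho:=\wh v/\wh u$ is defined almost everywhere. With $c:=\e^{\I(\alpha-\beta)}$, we have
\begin{equation}\label{eq:ratio}
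 W_k(\omega)=\e^{\I k\beta}\,\wh u(\omega)\,\wh u(\omega-k\mu)\,\bigl(c^k\rho(\omega-k\mu)-\rho(\omega)\bigr).
\end{equation}
Hence $W_1=0$ means $c\,\rho(\cdot-\mu)=\rho$ almost everywhere, and iteration gives $W_k=0$ for all $k\in\Z$. Since $W_\varphi$ is linear in $\varphi$ with $\|W_\varphi\|_\infty\le2\|u\|_1\|v\|_1\|\varphi\|_\infty$, the claim follows by approximating $\varphi$ uniformly with trigonometric polynomials.
\end{proof}

Both proofs use only that the signals are summable and have real analytic Fourier transforms. They apply verbatim to the continuous-time signals of section~\ref{sec:cont}.

\subsection{Recovery from one interference measurement}

\subsubsection{A necessary and sufficient condition}

\begin{Theorem}\label{thm:disc}
Let $\Omega$ be any subset of $\Z^d$. The single interference measurement $|\F[x+\chi x]|$ determines the discrete-time signals with support in $\Omega$ if and only if $n\mapsto\cos\theta(n)$ is injective on $\Omega$.
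\end{Theorem}

\begin{proof}
For the unit impulse at $n$, the two squared intensities are the constants $1$ and $2+2\cos\theta(n)$. The condition is therefore necessary.

Conversely, assume injectivity, and let $x$ and $y$ have the same data. We may suppose that both are non-zero. Let $S\subset\Omega$ be a finite set containing both supports. For $n\in S$, choose an even, continuous, $2\pi$-periodic function $\varphi_n$ with
\begin{equation}\label{eq:interp}
 \varphi_n(\theta(n))=1\qquad\text{and}\qquad\varphi_n(\theta(m))=0\quad(m\in S\setminus\{n\}),
\end{equation}
for instance an interpolation polynomial in the cosine. Since $\varphi_n$ is even, multiplication by $\varphi_n(-\alpha+\ip{\mu}{\cdot})$ selects the entry of $\tilde x$ at $-n$. Consequently,
\begin{align}
 P_n&:=W_{\varphi_n}(x,y;\alpha)=\e^{-\I\ip{\omega}{n}}\bigl(y[n]\,\wh x-x[n]\,\wh y\bigr),\label{eq:Pn}\\
 Q_n&:=W_{\varphi_n}(\tilde x,y;-\alpha)=y[n]\,\e^{-\I\ip{\omega}{n}}\,\overline{\wh x}-\overline{x[n]}\,\e^{\I\ip{\omega}{n}}\,\wh y .\notag
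\end{align}
For different $n,m\in S$, the elimination of $\overline{\wh x}$ yields
\begin{equation}\label{eq:Qn}
 y[m]\,\e^{-\I\ip{\omega}{m}}Q_n-y[n]\,\e^{-\I\ip{\omega}{n}}Q_m
 =\Bigl(\overline{x[m]}\,y[n]\,\e^{\I\ip{\omega}{m-n}}-\overline{x[n]}\,y[m]\,\e^{\I\ip{\omega}{n-m}}\Bigr)\,\wh y .
\end{equation}

By Lemmas~\ref{lem:prod} and~\ref{lem:cut}, all $P_n$ vanish or all $Q_n$ vanish. In the first case, \eqref{eq:Pn} shows that all minors $x[m]y[n]-x[n]y[m]$ are zero. In the second case, the bracket in \eqref{eq:Qn} is zero. Its two frequencies are different, so $x[m]y[n]=x[n]y[m]=0$, and the minors vanish again. Thus $y$ is a multiple of $x$, and the factor is unimodular because $|\wh x|=|\wh y|$.
\end{proof}

The equation $\cos\theta(n)=\cos\theta(m)$ holds exactly when $\ip{\mu}{n-m}$ or $2\alpha+\ip{\mu}{n+m}$ belongs to $2\pi\Z$. This makes the condition explicit.

\begin{Corollary}\label{cor:disc}
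One interference measurement with the parameters $(\alpha,\mu)$ determines
\begin{enumerate}
\item[\upshape(i)] all discrete-time signals on $\Z$ if and only if $\mu\notin2\pi\Q$ and $2\alpha\notin\mu\Z+2\pi\Z$;
\item[\upshape(ii)] all signals supported in $\{0,\dots,N-1\}$ if and only if $k\mu\notin2\pi\Z$ for $1\le k\le N-1$ and $2\alpha+k\mu\notin2\pi\Z$ for $1\le k\le2N-3$;
\item[\upshape(iii)] all discrete-time signals on $\Z^d$ for almost every $(\alpha,\mu)\in\R\times\R^d$.
\end{enumerate}
\end{Corollary}

\begin{Remark}\label{rem:disc}
An admissible pair in (i) is $\alpha=1/2$, $\mu=2$. For every $\mu\notin2\pi\Q$ and all but countably many $\alpha_1$, the second measurement in \cite[Section~2.2]{Bei16} can be dropped. The values $\mu=2\pi p/q$ with large $q$, which are also admitted there, require some knowledge of the position of the support, because a shift by $q$ changes none of the data.

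For a fixed window, it is not new that one additional intensity can suffice. Philipp \cite{Phi14} proves this for the modulus of the derivative of $\wh x$, and \cite[Section~3]{JR22} treats the derivative and its finite-difference analogue. Theorem~\ref{thm:disc} adds the exact parameter range for arbitrary, possibly unbounded, support sets in any dimension.
\end{Remark}

\subsubsection{Stability for $4N-4$ samples}

Now let $d=1$ and $N\ge2$, and identify the signals supported in $\{0,\dots,N-1\}$ with $\C^N$. We collect the samples
\[
 \bigl|\wh x\bigl(\tfrac{2\pi k}{2N-1}\bigr)\bigr|^2\quad(k=1,\dots,2N-1)
 \qquad\text{and}\qquad
 \bigl|\F[x+\chi x]\bigl(\tfrac{2\pi k}{2N-3}\bigr)\bigr|^2\quad(k=1,\dots,2N-3)
\]
in a vector $\mathcal A(x)\in\R^{4N-4}$. The same splitting of the samples appears in \cite{Phi14}. The \emph{condition number} $\kappa$ is the least constant such that
\begin{equation}\label{eq:kappa}
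 \|xx^*-yy^*\|_*\le\kappa\,\|\mathcal A(x)-\mathcal A(y)\|_\infty\qquad(x,y\in\C^N),
\end{equation}
where $\|\cdot\|_*$ is the trace norm. To estimate it, we need a quantitative form of Lemma~\ref{lem:cut}. As in classical minimum modulus estimates, we move to a circle that keeps away from the zeros.

\begin{Lemma}\label{lem:quant}
If $u$ and $v$ are each supported in $N$ consecutive integers, then
\[
 \|W_k(u,v;\beta)\|_\infty\le|k|\,\e^{7N}\,\|W_1(u,v;\beta)\|_\infty\qquad(k\in\Z).
\]
\end{Lemma}

\begin{proof}
Let $u\neq0$. With $z=\e^{-\I\omega}$, write $\wh u=z^{n_u}U(z)$ and $\wh v=z^{n_v}V(z)$, where $U$ and $V$ are polynomials of degree less than $N$. Put $q:=\e^{\I\mu}$ and $c:=\e^{\I(\alpha-\beta)}q^{n_v-n_u}$. Then $|W_k(\omega)|=|w_k(z)|$ for the polynomial
\[
 w_k(z):=c^k\,U(z)V(q^kz)-U(q^kz)V(z)
\]
of degree at most $2N-2$. Let $M_k(s)$ be the maximum of $|w_k|$ on the circle $|z|=\e^s$.

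If the non-vanishing zeros of $U$, repeated according to multiplicity, have the moduli $\e^{s_j}$, then the ratio $\max|U|/\min|U|$ on this circle is at most $\prod_j\coth(|s-s_j|/2)$. Since $\int_\R\log\coth(|s|/2)\,\mathrm ds=\pi^2/2$, averaging shows that the ratio is at most $\e^{\pi^2N/4}$ for some $s\in[-1,1]$. For $\rho:=V/U$, we have
\[
 w_k(z)=U(z)\,U(q^kz)\,\bigl(c^k\rho(q^kz)-\rho(z)\bigr).
\]
The last factor is a telescoping sum of $|k|$ terms, each bounded by the maximum of $|c\rho(q\,\cdot)-\rho|$ on the circle. Hence $M_k(s)\le|k|\,\e^{\pi^2N/2}M_1(s)$.

By the maximum principle, $M_k(s)$ is non-decreasing and $\e^{-(2N-2)s}M_k(s)$ is non-increasing in $s$. Passing to the unit circle on both sides thus costs at most a factor $\e^{2N}$ in total. As $\pi^2/2+2<7$, the assertion follows.
\end{proof}

\begin{Theorem}\label{thm:stab}
Suppose that $\Delta:=\min_{0\le n<m<N}|\cos\theta(n)-\cos\theta(m)|$ is positive. Then
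\[
 \max\Bigl\{\frac1\Delta,\ \frac{\e^{(N-1)/15}}{4N}\Bigr\}\le\kappa\le C\,\frac{\e^{18N}}{\Delta^2}
\]
with an absolute constant $C$. The lower bound persists if both intensities are known at all frequencies.
\end{Theorem}

\begin{proof}
Throughout, $C$ denotes absolute constants. For $x,y\in\C^N$, put
\[
 \eta:=\|\mathcal A(x)-\mathcal A(y)\|_\infty\qquad\text{and}\qquad
 \varepsilon:=\max\{\|E_0\|_\infty,\|E_1\|_\infty\}\ge\eta .
\]
Both $E_0$ and $E_1$ are trigonometric polynomials of degree at most $N-1$. By discrete Fourier inversion, the coefficients of $E_0$ are bounded by $\eta$. The two coefficients of $E_1$ of order $\pm(N-1)$ arise from those of $E_0$ by multiplication with $(1+\chi(N-1))\overline{(1+\chi(0))}$ or its conjugate, so they are bounded by $4\eta$. The rest of $E_1$ has degree at most $N-2$ and is bounded by $9\eta$ at $2N-3$ equispaced points, so its coefficients are bounded by $9\eta$. Hence
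\begin{equation}\label{eq:epseta}
 \varepsilon\le18N\eta .
\end{equation}

We turn to the upper bound. The functions $E_0$ and $E_1$ depend only on $H:=xx^*-yy^*$, which has at most one positive and at most one negative eigenvalue. We can therefore assume that $x$ and $y$ are orthogonal. The mean value of $E_0$ is $\|x\|_2^2-\|y\|_2^2$, and thus
\begin{equation}\label{eq:trace}
 \|H\|_*=\|x\|_2^2+\|y\|_2^2\le2\min\{\|x\|_2^2,\|y\|_2^2\}+\varepsilon .
\end{equation}
Since $\Delta\le2$, only the case of non-zero $x$ and $y$ remains.

Fix an even, smooth function $\psi\ge0$ with support in $[-1,1]$ and $\psi(0)=1$. Let $\varphi_n$ be the $2\pi$-periodization of
\[
 \psi\Bigl(\frac{\cdot-\theta(n)}\Delta\Bigr)+\psi\Bigl(\frac{\cdot+\theta(n)}\Delta\Bigr),
\]
divided by its value at $\theta(n)$, which is at least one. For $m\ne n$, the numbers $\theta(m)\pm\theta(n)$ have distance at least $\Delta$ from $2\pi\Z$. The even function $\varphi_n$ hence satisfies \eqref{eq:interp} for $S=\{0,\dots,N-1\}$. Its Fourier coefficients $c_k$ obey
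\[
 \sum_{k\in\Z}|k|\,|c_k|\le\frac1\pi\sum_{k\in\Z}\bigl|\Delta k\,\wh\psi(\Delta k)\bigr|
 \le\sum_{k\in\Z}\frac{C}{1+\Delta^2k^2}\le\frac C\Delta .
\]
Lemma~\ref{lem:quant} now gives
\begin{equation}\label{eq:PnP}
 \|P_n\|_\infty\le C\,\e^{7N}\Delta^{-1}\|P\|_\infty\qquad\text{and}\qquad
 \|Q_n\|_\infty\le C\,\e^{7N}\Delta^{-1}\|Q\|_\infty .
\end{equation}

Next, we use the Mahler measure $\mathcal M(T):=\exp\bigl(\frac1{2\pi}\int_0^{2\pi}\log|T|\bigr)$ of a trigonometric polynomial, see \cite{Mah60}. It is multiplicative, and for a sum of two terms it equals the larger modulus of the two coefficients. If the coefficients $T_k$ are supported in $\ell+1$ consecutive integers, then
\begin{equation}\label{eq:mahler}
 \mathcal M(T)\le\|T\|_\infty\le\sum_k|T_k|\le2^\ell\mathcal M(T).
\end{equation}
Let $D$ be the largest modulus of the minors $x[m]y[n]-x[n]y[m]$. These are the coefficients in \eqref{eq:Pn}, so $D\le\max_n\|P_n\|_\infty$. Taking Mahler measures in \eqref{eq:Qn}, we get for $n\ne m$
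\[
 \max\bigl\{|x[m]y[n]|,|x[n]y[m]|\bigr\}\;2^{1-N}\|y\|_1\le\|y\|_1\max_\ell\|Q_\ell\|_\infty ,
\]
and hence $D\le2^N\max_n\|Q_n\|_\infty$. Further, \eqref{eq:mahler} and \eqref{eq:prod} imply
\[
 \|P\|_\infty\|Q\|_\infty\le16^N\mathcal M(PQ)\le16^N\cdot5\,\|\wh y\|_\infty^2\,\varepsilon\le16^N\cdot5N\,\|y\|_2^2\,\varepsilon .
\]
Together with Lagrange's identity for the orthogonal vectors $x,y$ and with \eqref{eq:PnP}, this yields
\[
 \|x\|_2^2\,\|y\|_2^2\le N^2D^2\le C\,N^3\,32^N\,\e^{14N}\,\Delta^{-2}\,\|y\|_2^2\,\varepsilon .
\]
We cancel $\|y\|_2^2$ and insert the result into \eqref{eq:trace}. Because of \eqref{eq:epseta} and $14+\log32<18$, the upper bound follows.

For the lower bounds, we estimate $\|H\|_*/\varepsilon$ for two pairs of signals. Two unit impulses realizing the minimum $\Delta$ give $\|H\|_*=2$ and $\varepsilon=2\Delta$. For the second pair, choose $\nu$ at distance at least $\pi/3$ from $\{0,\mu,-\mu\}+2\pi\Z$. Define $u$ by $\wh u(\omega)=((1+\e^{-\I\omega})/2)^{N-1}$, and let $v$ be a rotation of $\e^{\I\nu\cdot}u$ with $\ip uv\in\R$. The signals $x=u+v$ and $y=u-v$ are orthogonal, so $\|H\|_*=4\|u\|_2^2\ge4/N$. Whenever $\omega-\omega'\in\{0,\mu,-\mu\}$, we have
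\[
 |\wh u(\omega)\,\wh v(\omega')|=\Bigl|\cos\frac\omega2\,\cos\frac{\omega'-\nu}2\Bigr|^{N-1}
 \le\Bigl(\frac{1+\cos(\pi/6)}2\Bigr)^{N-1}\le\e^{-(N-1)/15}.
\]
Since $E_0=4\operatorname{Re}[\wh u\,\overline{\wh v}]$ and $E_1=4\operatorname{Re}[(\wh u+\wh{\chi u})\overline{(\wh v+\wh{\chi v})}]$, we obtain $\varepsilon\le16\,\e^{-(N-1)/15}$, which completes the proof.
\end{proof}

\begin{Remark}
For $\alpha=0$ and $\mu=\pi/(N-1)$, we have $\Delta\ge2/(N-1)^2$ and thus $\kappa=\e^{\Theta(N)}$. No choice of parameters gives subexponential growth, although we have not determined the best constant in the exponent. Compared with \cite[Theorem~1.1]{BH17}, we use one interference measurement instead of two and $4N-4$ samples instead of $6N-3$, the constant is only exponential in $N$, and \eqref{eq:kappa} needs no smallness assumption on the perturbation. On the other hand, \cite{BH17} provides an efficient algorithm for noisy data, which we do not.
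\end{Remark}

\section{Continuous-time phase retrieval}\label{sec:cont}

\subsection{Characterization of the admissible measurements}

A \emph{continuous-time signal} is a function $f\in L^2(\R^d)$ with compact support, and its Fourier transform is $\wh f(\omega):=\int f(t)\,\e^{-\I\ip\omega t}\,\mathrm dt$. We now admit an arbitrary, finite or infinite, family of interference measurements
\begin{equation}\label{eq:family}
 \bigl|\F[f+\e^{\I\theta_j}f]\bigr|\qquad\text{with}\qquad\theta_j(t):=\alpha_j+\ip{\mu_j}t\qquad(j\in J)
\end{equation}
and associate with it the map
\[
 \Phi(t):=\bigl(\cos\theta_j(t)\bigr)_{j\in J}.
\]
For a partition $J=J_+\cup J_-$, we define
\begin{align*}
 \Lambda&:=\{\lambda\in\R^d:\ip{\mu_j}\lambda\in2\pi\Z\text{ for all }j\in J_+\},\\
 \Sigma&:=\{\sigma\in\R^d:2\alpha_j+\ip{\mu_j}\sigma\in2\pi\Z\text{ for all }j\in J_-\}.
\end{align*}
The set $\Lambda$ is a closed subgroup of $\R^d$. We have $\Phi(s)=\Phi(t)$ if and only if
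\begin{equation}\label{eq:collision}
 s-t\in\Lambda\qquad\text{and}\qquad s+t\in\Sigma
\end{equation}
for some partition.

Two difficulties are new in this setting. The alternative in Lemma~\ref{lem:prod} can turn out differently for different $j$, and a cut-off function can no longer isolate a single point of the support. We will instead locate a solution of \eqref{eq:collision} by means of the convex hull $K(u)$ of $\supp u$. Here we rely on the theorem of supports, \cite[Theorem~4.3.3]{Hor90}.

\begin{Theorem}[Titchmarsh--Lions]\label{thm:TL}
Non-zero distributions $u$ and $v$ on $\R^d$ with compact support satisfy $K(u*v)=K(u)+K(v)$.
\end{Theorem}

We order $\R^d$ lexicographically. A non-empty compact set has a least and a greatest element. They do not change on passing to the convex hull, and they are additive under Minkowski sums. Writing $a(u)$ and $b(u)$ for the least and the greatest element of $\supp u$, we thus have
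\begin{equation}\label{eq:add}
 b(u*v)=b(u)+b(v)\qquad\text{and}\qquad b(\tilde u)=-a(u).
\end{equation}

\begin{Lemma}\label{lem:end}
Let $u$ and $v$ be non-zero continuous-time signals with $W_1(u,v;\beta)=0$ for the parameters $(\alpha,\mu)$. Then
\[
 \alpha+\ip\mu{b(v)}\equiv\beta+\ip\mu{b(u)}\pmod{2\pi}.
\]
\end{Lemma}

\begin{proof}
Otherwise, there is a continuous $2\pi$-periodic function $\varphi$ that equals one near the left-hand side and zero near the right-hand side. Put $v_1:=\varphi(\alpha+\ip\mu\cdot)\,v$ and $u_1:=\varphi(\beta+\ip\mu\cdot)\,u$. Then $v_1\ne0$ and $b(v_1)=b(v)$. Lemma~\ref{lem:cut} gives $u*v_1=u_1*v$. Hence $u_1\ne0$, and \eqref{eq:add} implies $b(u_1)=b(u)$. This is impossible because $u_1$ vanishes near $b(u)$.
\end{proof}

\begin{Theorem}\label{thm:cont}
Let $\Omega\subset\R^d$ be open and convex. The interference measurements \eqref{eq:family} determine the continuous-time signals with support in $\Omega$ if and only if $\Phi$ is injective on $\Omega$.
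\end{Theorem}

\begin{proof}
If $h$ is a real and even signal, then $\wh h$ is real. The shifted signal $h(\cdot-t)$ has the Fourier intensity $|\wh h|$ and the squared interference measurements
\begin{equation}\label{eq:bump}
 \wh h(\omega)^2+\wh h(\omega-\mu_j)^2+2\,\wh h(\omega)\,\wh h(\omega-\mu_j)\cos\theta_j(t).
\end{equation}
So $\Phi(s)=\Phi(t)$ implies that $h(\cdot-s)$ and $h(\cdot-t)$ have the same data. Taking $h\neq0$ with small support, we see that injectivity is necessary.

For the converse, suppose that $f$ and $g$ are supported in $\Omega$, have the same data, and do not differ by a rotation. Then they are linearly independent. Let $J_+$ be the set of all $j$ for which the first alternative $P=0$ of Lemma~\ref{lem:prod} holds for the pair $f,g$ and the parameters $(\alpha_j,\mu_j)$. For $j\in J_-:=J\setminus J_+$, we then have $Q=0$. We will find different points $s,t\in\Omega$ satisfying \eqref{eq:collision} for this partition.

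\smallskip
\emph{Step 1: the midpoints of the supports.} By \eqref{eq:PQW}, \eqref{eq:add}, and Lemma~\ref{lem:end},
\[
 b(g)-b(f)\in\Lambda\qquad\text{and}\qquad b(g)+a(f)\in\Sigma .
\]
Further, $|\wh f|=|\wh g|$ means $f*\tilde f=g*\tilde g$, so $b(f)-a(f)=b(g)-a(g)$. The points $m_f:=(a(f)+b(f))/2$ and $m_g:=(a(g)+b(g))/2$ lie in $\Omega$ and therefore satisfy
\[
 m_g-m_f=b(g)-b(f)\in\Lambda\qquad\text{and}\qquad m_g+m_f=b(g)+a(f)\in\Sigma .
\]
If they are different, we are done. Otherwise, $m:=m_f=m_g$ fulfils $2m\in\Sigma$, and it suffices to find
\begin{equation}\label{eq:goal}
 \lambda\in\Lambda\setminus\{0\}\qquad\text{with}\qquad m\pm\lambda/2\in\Omega .
\end{equation}
If $\Lambda$ is not discrete, it contains arbitrarily short non-zero vectors, and \eqref{eq:goal} follows since $\Omega$ is open. From now on, let $\Lambda$ be discrete.

\smallskip
\emph{Step 2: restriction to the cosets of $\Lambda$.} The vectors $\gamma$ with
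\[
 \wh f(\omega)\,\wh g(\omega+\gamma)=\wh g(\omega)\,\wh f(\omega+\gamma)\qquad(\omega\in\R^d)
\]
are the periods of the almost everywhere defined function $\wh g/\wh f$. They form a closed group containing all $\mu_j$ with $j\in J_+$. By duality, see \cite[Section~2.1]{Rud62}, this group contains
\[
 \Lambda^\perp:=\{\gamma\in\R^d:\ip\gamma\lambda\in2\pi\Z\text{ for all }\lambda\in\Lambda\},
\]
the dual group of $\R^d/\Lambda$. For fixed $\omega$, the Fourier transform of the integrable function $t\mapsto\e^{-\I\ip\omega t}(\wh f(\omega)g(t)-\wh g(\omega)f(t))$ hence vanishes on $\Lambda^\perp$, so its $\Lambda$-periodization vanishes almost everywhere.

Choose representatives of $f$ and $g$ that are zero outside their supports, and consider the finitely supported measures
\[
 f_t:=\sum_{\lambda\in\Lambda}f(t+\lambda)\,\delta_\lambda\qquad\text{and}\qquad
 g_t:=\sum_{\lambda\in\Lambda}g(t+\lambda)\,\delta_\lambda .
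\]
Applying the last observation for a countable dense set of frequencies and using continuity in $\omega$, we find a set $T\subset\R^d$ of full measure with
\begin{equation}\label{eq:fibre}
 \wh f\;\wh{g_t}=\wh g\;\wh{f_t}\qquad(t\in T).
\end{equation}

\smallskip
\emph{Step 3: a common factor.} Under convolution, the finitely supported measures on $\Lambda$ form a ring of Laurent polynomials in at most $d$ variables, which has unique factorization. Pick $t_0\in T$ with $f_{t_0}\ne0$; then $g_{t_0}\ne0$ by \eqref{eq:fibre}. Cancelling the greatest common divisor of $f_{t_0}$ and $g_{t_0}$, we obtain coprime non-zero elements $p,q$ of this ring with $q*g=p*f$. Now \eqref{eq:fibre} gives $q*g_t=p*f_t$, and so there are finitely supported measures $h_t$ on $\Lambda$ with
\[
 f_t=q*h_t\qquad\text{and}\qquad g_t=p*h_t\qquad(t\in T).
\]
If $p$ and $q$ were both supported in single points, then $g$ would be a multiple of a shift of $f$. The shift would be zero because $m_f=m_g$, contradicting the linear independence. We assume that $\supp q$ has at least two points. Otherwise, the following argument applies to $p$ and $g$.

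The union of the sets $t+\supp f_t$ with $t\in T$ lies in $\supp f$ and contains almost every point at which $f$ is non-zero. It is therefore dense in $\supp f$. By Theorem~\ref{thm:TL}, we have $K(f_t)=K(q)+K(h_t)$ whenever $f_t\ne0$. Consequently,
\[
 K(f)=K(q)+K',
\]
where the compact set $K'$ is the closed convex hull of all $t+K(h_t)$ with $t\in T$ and $f_t\ne0$. Let $m'\in K'$ be the midpoint of the least and the greatest element of $K'$. By additivity, $m=(a(q)+b(q))/2+m'$. For $\lambda:=b(q)-a(q)\in\Lambda\setminus\{0\}$, the points
\[
 m+\lambda/2=b(q)+m'\qquad\text{and}\qquad m-\lambda/2=a(q)+m'
\]
belong to $K(f)\subset\Omega$. This proves \eqref{eq:goal}.
\end{proof}

\begin{Remark}
Theorem~\ref{thm:cont} contains the continuous-time results on modulations in \cite[Section~3.2]{Bei16}. There, $\Phi(t)$ determines $\e^{\I\mu t}$ for all $\mu$ in a set with an accumulation point, and thus $t$. At the other extreme, a single measurement with $\mu\ne0$ determines the signals in an open interval $\Omega\subset\R$ exactly when $\alpha+\mu\,\Omega$ contains no multiple of $\pi$.
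\end{Remark}

\begin{Remark}
In contrast to Theorem~\ref{thm:disc}, the set $\Omega$ cannot be arbitrary. The curve $\Phi(t)=(\sin t,\sin\sqrt2\,t)$ is an immersion with a non-empty, countable set of double points. Take $s\ne t$ with $\Phi(s)=\Phi(t)$, and choose $\tau$ such that $\Phi$ has four different values at $s\pm\tau$ and $t\pm\tau$. Then $\Phi$ is injective on a small open neighbourhood $\Omega$ of these four points. Nevertheless, \eqref{eq:bump} yields an ambiguity in $\Omega$ if $h$ is supported close to $\pm\tau$.
\end{Remark}

\subsection{The minimal number of interference measurements}

For a non-empty open convex set $\Omega$, the difference set $\Omega-\Omega$ is open, convex, and symmetric. The lines through the origin contained in it form, together with the origin, a subspace $L$, and $\Omega-\Omega$ is the sum of $L$ and a bounded subset of the orthogonal complement of $L$. We write $r(\Omega):=\dim L$. Thus $r(\Omega)=0$ exactly for bounded sets, and $r(\Omega)=d$ for $\R^d$ and for every open convex cone.

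\begin{Theorem}\label{thm:count}
Let $\Omega\subset\R^d$ be non-empty, open, and convex. The minimal number of interference measurements that determine the continuous-time signals with support in $\Omega$ is
\[
 \begin{cases}
  d&\text{if $\Omega$ is bounded},\\
  d+r(\Omega)+1&\text{otherwise}.
 \end{cases}
\]
For $\Omega=\R^d$, almost every choice of $2d+1$ parameter pairs is admissible.
\end{Theorem}

\begin{proof}
By Theorem~\ref{thm:cont}, we have to find the least size of $J$ for which $\Phi$ can be injective on $\Omega$. Put $r:=r(\Omega)$, and choose orthonormal coordinates with $L=\R^r\times\{0\}$.

We first construct the measurements. There is an $R$ with $|t_i|<R$ for all $t\in\Omega$ and $i>r$. These $d-r$ coordinates are determined by the functions $\cos(\frac\pi2+\frac{\pi}{2R}t_i)$. If $r\ge1$, it remains to separate the points of $\R^r$ with $2r+1$ cosines. We use a pigeonhole argument like the one for real frames in \cite{BCE06}. Choose $2r+1$ pairs $(\alpha_j,\mu_j)\in\R\times\R^r$ such that all numbers $\alpha_j/\pi$ and all entries of the $\mu_j$ are algebraically independent over $\Q$, which is true for almost every choice. Let $s,t\in\R^r$ satisfy \eqref{eq:collision}. One of the sets $J_+$ and $J_-$ contains $r+1$ indices. Let $M$ be the $(r+1)\times r$ matrix with the corresponding rows $\mu_j$; it has rank $r$.

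If the indices belong to $J_-$, then the column $(k_j-\alpha_j/\pi)_j$ lies in the range of $M$ for some integers $k_j$. The determinant of $M$ augmented by this column vanishes, which is a non-trivial polynomial relation with integer coefficients and hence impossible. If the indices belong to $J_+$, then $M(s-t)=2\pi k$ with $k\in\Z^{r+1}$, and $\det(M\,|\,k)=0$ is a non-trivial relation unless $k=0$. Therefore $s=t$. Altogether, we have used $d$ measurements for $r=0$ and $(d-r)+(2r+1)$ measurements for $r\ge1$.

For the lower bound, let $\Phi$ be injective on $\Omega$. No non-zero vector in $\Omega-\Omega$ is then orthogonal to all $\mu_j$. Hence the $\mu_j$ span $\R^d$, which settles the case $r=0$. Let $r\ge1$, and suppose that $J$ has at most $d+r$ elements. We select a set $J_-$ of $r$ indices such that the functionals $\ip{\mu_j}\cdot$ with $j\in J_-$ are linearly independent on $L$. Then there is an $R_1$ with the following property: for every $\sigma\in\R^d$, some $v\in L$ with $|v|\le R_1$ satisfies $\sigma+v\in\Sigma$.

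The set $\Omega$ contains a cube and, in each of the first $r$ coordinate directions, arbitrarily long segments. It also contains the Minkowski average of these $r+1$ sets. Thus there is a $\delta>0$ such that $\Omega$ contains a translate of
\[
 B_R:=[-R,R]^r\times[-\delta,\delta]^{d-r}
\]
for every $R$. Since $J_+:=J\setminus J_-$ has at most $d$ elements, the group $\Lambda$ contains a line or is a lattice of full rank. In both cases, in the second one by Minkowski's convex body theorem, some $B_{R_0}$ contains a vector $\lambda\in\Lambda\setminus\{0\}$. Choose $c$ with $c+B_{R_0+R_1}\subset\Omega$ and then $v\in L$ with $|v|\le R_1$ and $2c+v\in\Sigma$. The two different points $c+v/2\pm\lambda/2$ lie in $\Omega$ and satisfy \eqref{eq:collision}, a contradiction.
\end{proof}

On the real line, the parameters can be chosen very simply.

\begin{Corollary}\label{cor:three}
The compactly supported signals in $L^2(\R)$ are determined by the three interference measurements
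\[
 \bigl|\F[f+\I\,\e^{\I\mu\cdot}f]\bigr|\qquad(\mu=1,\sqrt2,\sqrt3),
\]
and by no choice of two interference measurements.
\end{Corollary}

\begin{proof}
Let $s\neq t$ and $\Phi(s)=\Phi(t)$. For each of the three values of $\mu$, we have $\mu(s-t)\in2\pi\Z\setminus\{0\}$ or $\mu(s+t)\in\pi+2\pi\Z$. Two values satisfy the same alternative and thus have a rational ratio, which is false. Now apply Theorems~\ref{thm:cont} and~\ref{thm:count}.
\end{proof}

The counterexamples used so far are shifts. Following \cite{BP15}, one often regards rotations, shifts, the conjugate reflection, and their combinations as \emph{trivial} ambiguities. Tolerating them does not reduce the number three.

\begin{Proposition}\label{prop:nontrivial}
For any two interference measurements on $\R$, there are smooth signals $f$ and $g$ with compact support that have the same Fourier intensity and the same interference measurements but are not related by a trivial ambiguity.
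\end{Proposition}

\begin{proof}
A measurement with $\mu_j=0$ carries no new information, so we may assume $\mu_1,\mu_2\ne0$. Let $h\ne0$ be smooth, real, even, and compactly supported. With $A_j(\omega):=2+\e^{-2\pi\I\omega/\mu_j}$ and $m:=-\alpha_2/\mu_2$, we define two finite linear combinations of shifts of $h$ by
\[
 \wh f:=\e^{-\I m\cdot}\,\wh h\,A_1A_2\qquad\text{and}\qquad
 \wh g:=\e^{-\I m\cdot}\,\wh h\,\overline{A_1}\,A_2 .
\]
The quotient $\wh g/\wh f=\overline{A_1}/A_1$ is unimodular and $\mu_1$-periodic. Hence the Fourier intensities and the first interference measurements agree. Since $A_2$ is $\mu_2$-periodic, the second measurement of $f$ equals
\[
 |A_2(\omega)|\,\bigl|(\wh hA_1)(\omega)+(\wh hA_1)(\omega-\mu_2)\bigr|,
\]
which does not change if $A_1$ is conjugated. A trivial ambiguity would force $\wh g/\wh f$ or $\wh g/\overline{\wh f}=\e^{-2\I m\cdot}A_2/\overline{A_2}$ to be of the form $c\,\e^{\I\tau\cdot}$. This is not the case, as the meromorphic continuations of both quotients have poles.
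\end{proof}

Finally, for the whole space, the compactness of the support can be relaxed without further measurements.

\begin{Theorem}\label{thm:exp}
The interference measurements \eqref{eq:family} determine the class of all $f$ with $\e^{\delta|\cdot|}f\in L^2(\R^d)$ for some $\delta>0$ if and only if $\Phi$ is injective on $\R^d$.
\end{Theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:cont}. Let $\Phi$ be injective, and let $f,g\ne0$ have the same data. Their Fourier transforms are real analytic, so Lemma~\ref{lem:prod} gives a partition $J=J_+\cup J_-$ as before. By \eqref{eq:PQW} and \eqref{eq:ratio}, the unimodular functions $\rho_+:=\wh g/\wh f$ and $\rho_-:=\wh g/\overline{\wh f}$ satisfy almost everywhere
\[
 \rho_+(\cdot-\mu_j)=\rho_+\quad(j\in J_+)\qquad\text{and}\qquad
 \e^{2\I\alpha_j}\rho_-(\cdot-\mu_j)=\rho_-\quad(j\in J_-).
\]
The non-zero tempered distributions $\F^{-1}\rho_+$ and $\F^{-1}\rho_-$ are therefore supported in $\Lambda$ and $\Sigma$, respectively. In particular, $\Sigma$ is not empty, and the injectivity of $\Phi$ together with \eqref{eq:collision} forces $\Lambda=\{0\}$. Hence $\rho_+$ is a bounded polynomial and thus constant.
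\end{proof}

\begin{Remark}\label{rem:JR}
After multiplication with a Gaussian window $w$, every function in $L^2(\R^d)$ belongs to the class in Theorem~\ref{thm:exp}, and every compactly supported signal arises in this way. Thus $|\F[wf]|$ and $2d+1$ suitable interference measurements of $wf$ determine all of $L^2(\R^d)$, whereas $2d$ never do. In the arXiv version of \cite{JR22}, Proposition~2.10 asserts that two incommensurable modulations with $\alpha_1=\alpha_2=\pi$ suffice for $d=1$. By Proposition~\ref{prop:nontrivial}, a third one is needed, even if the conjugate reflection is tolerated, because the two measurements may select different alternatives in Lemma~\ref{lem:prod}. The main theorem of \cite{JR22} concerns other masks and is not affected.
\end{Remark}

\end{document}
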